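\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda_{(1)}}
\newcommand{\lb}{\lambda_{(2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Local and global minima of the group Lasso\\ for sparse reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-constrained group Lasso has good statistical properties at its global minimum, but it is computed by local methods. This paper studies its local minima, assuming independent standard Gaussian errors, restricted eigenvalue conditions, and penalties above the noise level. With high probability, a local minimum of the rank-$r$ problem is global whenever its fitted matrix has $r$ singular values well above the noise level. Other local minima do exist. For orthonormal designs, many responses, moderate coefficients and rate-optimal tuning, almost every set of $r$ irrelevant predictors supports one. We show that adding a small multiple $\eps$ of the unpenalized reduced rank criterion removes all non-global local minima when the signal is strong enough, and we find the required strength. In an asymptotic regime where the sparsity is small relative to the number $q$ of responses, and $q$ is small relative to the rank $m$ of the design, it suffices that the $r$-th squared singular value of the mean exceed $\max(q/\eps,\sqrt{mq})$ by any fixed factor. Rank-one examples show that the constant in this threshold is exact. Above it, an alternating algorithm converges linearly from every starting point, and it also computes the global minimum of the original criterion.
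\end{abstract}

\noindent\textbf{Keywords:} high dimensional regression; local minima; multivariate regression; nonconvex optimization; oracle property; phase transition

\section{The Model}\label{sec:model}

Let $Y$ be an $n\times q$ matrix of responses and $X=(X_1,\dots,X_p)$ a fixed $n\times p$ matrix of predictors, related by
\begin{equation*}
Y=XC^0+E .
\end{equation*}
We write $C_j^T$ for the $j$-th row of a coefficient matrix $C$, and $\|\cdot\|$ for the Frobenius norm. In sparse reduced rank regression, $C^0$ has rank at most $r$ and only $s$ nonzero rows. \citet{chen2012} proposed to estimate it by solving
\begin{equation}\label{eq:original}
\min_{C:\ \rank(C)\le r}\ \|Y-XC\|^2+2\sum_{j=1}^p\lambda_j\|C_j\| .
\end{equation}
For equal weights $\lambda_j$, \citet{bunea2012} bounded the prediction error of the solution; see also \citet{she2017}. For adaptive weights, \citet{he2016} proved that the solution selects the relevant predictors and has squared prediction error of order $r(q+s-r)$, as if those predictors were known.

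These are properties of the global minimum. The feasible set in \eqref{eq:original} is not convex, and in practice one writes $C=BV^T$ with $V^TV=I_r$ and updates $B$ and $V$ in turn. To connect the theory with the estimate that is computed, one needs to know whether \eqref{eq:original} has other local minima, how inaccurate they are, and how to avoid them. These questions are the subject of this paper.

Let $P$ be the projection onto the column space of $X$, and let $m=\rank(X)$. For $0\le\eps\le1$, $B\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{q\times r}$ with $V^TV=I_r$, define
\begin{equation}\label{eq:anchored}
Q_\eps(B,V)=\|Y-XBV^T\|^2+2\sum_{j=1}^p\lambda_j\|B_j\|+\eps\,\|PY(I-VV^T)\|^2 .
\end{equation}
Then $Q_0$ is the criterion in \eqref{eq:original}, and every local minimum of \eqref{eq:original} gives a local minimum of $Q_0$. The last term in \eqref{eq:anchored} is, up to an additive constant, $\eps$ times the criterion of ordinary reduced rank regression \citep{izenman1975}. We call it the anchor. It does not involve $B$, so the estimate still has exact zero rows. Under the conditions of Section~\ref{sec:main}, which include Gaussian errors, we obtain four results.
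\begin{enumerate}
\item[(i)] A local minimum of $Q_\eps$ is either global or has a nearly rank-deficient fit.
\item[(ii)] For $\eps=0$ and orthonormal designs, there can be about $\binom{p-s}{r}$ local minima that contain no relevant predictor. Inconsistent local minima also occur under the assumptions of \citet{he2016}.
\item[(iii)] For $\eps=\min(1,\sqrt{q/m})$, every local minimum obeys an error bound of the order available for the global minimum of \eqref{eq:original}, plus the contribution of the singular values of $XC^0$ that lie below an explicit level. If all $r$ of them lie above it, every local minimum is global.
\item[(iv)] In an asymptotic regime with $s\log p\ll q\ll m$, the squared signal strength that rules out non-global local minima is $\max(q/\eps,\sqrt{mq})$, with exact constant in the worst case.
\end{enumerate}

Without the penalty, reduced rank regression has no non-global local minima \citep{baldi1989}. Without the rank constraint, the group Lasso is convex. The difficulty therefore comes from their combination. The closest earlier work is that of \citet{dubois2019}, who proved linear convergence of first-order methods near the optimum of a reformulation of \eqref{eq:original} when the penalty is small. \citet{ma2020}, \citet{yu2020} and \citet{wen2022} bounded the statistical error of particular algorithms for this model, but did not describe the local minima of \eqref{eq:original}. \citet{loh2015} treated all local minima of nonconvex penalized problems under restricted strong convexity, in a framework that excludes rank constraints. \citet{uschmajew2020} and \citet{mcrae2026} studied low rank least squares problems, the latter with a nuclear norm penalty, under restricted isometry conditions. In our setting $X$ may annihilate many matrices of rank one, so those conditions fail.

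Our proofs place the criterion, with $B$ profiled out, between two quadratic forms in $V$ that touch it at a given point. One of them comes from the familiar quadratic majorization of a norm \citep[see][]{bach2012}, and it forces every local minimum to be a leading eigenspace. The other comes from duality, and it certifies global optimality. For orthonormal designs and $r=1$, the profiled criterion at $\eps=0$ is the sparse principal component objective of \citet{journee2010}. The anchor builds into the criterion the spectral information that \citet{ma2020} use as a starting value.

\section{Main Results}\label{sec:main}

Let $S$ be the set of the $s$ relevant predictors, and assume $1\le r\le s<p$ and $r<q$. Put $\Theta=XC^0$, with singular values $d_1\ge\dots\ge d_r\ge0$. For a set $A$ of predictors, $X_A$ is the corresponding submatrix and $P_A$ is the projection onto its column space. We write $\sigma_i(\cdot)$ for the $i$-th largest singular value and $\|\cdot\|_{\op}$ for the operator norm. The relation $a\ll b$ means $a=o(b)$. For a local minimum $(\wh B,\wh V)$ of $Q_\eps$, we put $\wh C=\wh B\wh V^T$.

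\begin{condition}\label{con:re}
There is $\kappa_1>0$ such that $\|XD\|^2\ge\kappa_1\sum_{j\in S}\|D_j\|^2$ for every $p\times q$ matrix $D$ with $\sum_{j\notin S}\|D_j\|\le2\sum_{j\in S}\|D_j\|$.
\end{condition}

\begin{condition}\label{con:upper}
We have $\|X_j\|\le1$ for all $j$, and $\|X_A\|_{\op}^2\le\kappa_2$ whenever $|A|\le1+m/\log p$.
\end{condition}

\begin{condition}\label{con:noise}
The entries of $E$ are independent standard normal variables.
\end{condition}

\begin{condition}\label{con:weights}
There are nonrandom numbers $\la\le\lb$ such that $0<\lambda_j\le\la$ for $j\in S$ and $\lb\le\lambda_j\le\infty$ for $j\notin S$. Moreover $\lb^2\ge K_0(r+\log p)$, where $K_0$ is a sufficiently large absolute constant.
\end{condition}

The scaling of \citet{he2016} is recovered by replacing $X$, $C$ and $\lambda_j$ with $\sqrt nX$, $C/\sqrt n$ and $2\lambda_j/\sqrt n$. Condition~\ref{con:re} is their restricted eigenvalue condition. Condition~\ref{con:upper} requires their bound on the largest eigenvalue only for small submatrices. Condition~\ref{con:noise} is stronger than their sub-Gaussian assumption. Condition~\ref{con:weights} covers equal weights as well as adaptive ones, and an infinite weight forces a zero row. Below, $c$ is a constant that may change between occurrences and $K$ is a sufficiently large constant. Both depend only on $\kappa_1$ and $\kappa_2$.

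Define
\begin{equation*}
\Delta=r(q+s)+s\la^2,\qquad
\Delta_\eps=\Delta+\eps\sqrt{mq},\qquad
q_*=q+s+\frac{\Delta\log p}{\lb^2}.
\end{equation*}
The quantity $\Delta$ is the target rate. For equal weights with $\lambda^2\asymp r+\log p$, it is of order $r(q+s)+s\log p$. This is the minimax rate when $\log(ep/s)\asymp\log p$ \citep{she2017,ma2020}. For the weights of \citet{he2016}, it is the oracle rate $r(q+s)$. We always have $q_*\le c\Delta$. For equal weights, $q_*\asymp q+s\log p$ if $r$ is bounded or $\lambda^2\ge r\log p$.

We also study the following iteration. Given $V_t$, let $B_t$ be any solution of the convex problem
\begin{equation}\label{eq:gl}
\min_B\ \|YV-XB\|^2+2\sum_{j=1}^p\lambda_j\|B_j\|
\end{equation}
with $V=V_t$. Let $A$ be the set of nonzero rows of $B=B_t$, and put
\begin{equation}\label{eq:H}
H=X_A(X_A^TX_A+\Omega)^{-1}X_A^T,\qquad
\Omega=\operatorname{diag}(\omega_j:j\in A),\qquad \omega_j=\lambda_j/\|B_j\| ,
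\end{equation}
with $H=0$ if $A$ is empty. The columns of $V_{t+1}$ are $r$ leading orthonormal eigenvectors of $Y^T(H+\eps P)Y$.

\begin{theorem}[A Dichotomy for Local Minima]\label{thm:dichotomy}
Assume Conditions \ref{con:re}--\ref{con:weights}. On an event of probability at least $1-3e^{-q}$, the following hold for all $\eps\in[0,1]$ and all weights allowed by Condition~\ref{con:weights}.
\begin{enumerate}
\item A local minimum of $Q_\eps$ with $\sigma_r^2(X\wh C)\ge K\Delta_\eps$ is a global minimum. In that case all global minima have the same fitted matrix $X\wh C$, and
\begin{equation}\label{eq:rate}
\|X\wh C-\Theta\|^2\le c\,(\Delta+r\eps\sqrt{mq}).
\end{equation}
\item If $\sigma_r^2(\Theta V_0)\ge K\Delta_\eps$, then for all $t\ge1$,
\[
Q_\eps(B_t,V_t)-\min Q_\eps\le2\,(3/4)^{t-1}\|Y\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A non-global local minimum thus has $\|X\wh C-\Theta\|\ge d_r-(K\Delta_\eps)^{1/2}$. When the signal is strong, it misses an entire direction of the signal. In part 2, the starting subspace may be nearly orthogonal to the row space of $\Theta$, since principal cosines of order $\Delta_\eps^{1/2}/d_r$ suffice. There is no restriction on $d_1/d_r$. The event does not depend on the weights, so they may be computed from the data.
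\end{remark}

The next theorem shows that non-global local minima of \eqref{eq:original} are common, even for the most favorable designs.

\begin{theorem}[Local Minima of the Original Criterion]\label{thm:bad}
Assume $X^TX=I_p$ and Condition~\ref{con:noise}. In parts 1 and 2, let all weights equal a number $\lambda$ with $K_0(r+\log p)\le\lambda^2\le q/4$.
\begin{enumerate}
\item Suppose $\max_j\|C_j^0\|^2\le q$. With probability at least $1-1/p$, problem \eqref{eq:original} has at least $(1-1/p)\binom{p-s}{r}$ strict local minima that select no relevant predictor.
\item Suppose $r=1$, $s\le p/2$, $p\to\infty$ and $\max_j\|C_j^0\|\ll\lambda p\sqrt q$. Then such a local minimum exists with probability tending to one.
\item There are models with $r(q+s)=O(n^{2/3})$, and tuning parameters, that satisfy all assumptions of Theorem 2 of \citet{he2016} and have the following property. With probability tending to one, their adaptive criterion has a strict local minimum that omits a relevant predictor and satisfies $\|X\wh C-\Theta\|^2\ge n$.
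\end{enumerate}
\end{theorem}

\begin{remark}
The local minima in parts 1 and 2 have squared error at least $\|C^0\|^2$. This can be $sq$ in part 1, and any $o(s\lambda^2p^2q)$ in part 2. Taking $\lambda^2>q/4$ instead gives $\Delta>sq/4$, so that the error bound gains nothing from the rank constraint.
\end{remark}

We now turn to $\eps>0$, and put
\[
\tau_*=\Delta+q_*/\eps+\sqrt{mq}.
\]

\begin{theorem}[Local Minima of the Anchored Criterion]\label{thm:good}
Assume Conditions \ref{con:re}--\ref{con:weights} and $0<\eps\le1$. The following hold on the event of Theorem~\ref{thm:dichotomy}.
\begin{enumerate}
\item Every local minimum of $Q_\eps$ satisfies
\[
\|X\wh C-\Theta\|^2\le c\,\Big(\Delta+r\eps\sqrt{mq}+\sum_{i:\ d_i^2<K\tau_*}d_i^2\Big).
\]
\item If $\lb^2\ge K\Delta$, every local minimum has $\wh C_j=0$ for all $j\notin S$, and $\|\wh C-C^0\|^2\le\|X\wh C-\Theta\|^2/\kappa_1$.
\item If $d_r^2\ge K\tau_*$, every local minimum of $Q_\eps$ is global and satisfies \eqref{eq:rate}. For every starting value $V_0$ and all $t\ge2$,
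\begin{equation}\label{eq:linear}
Q_\eps(B_t,V_t)-\min Q_\eps\le2\,(3/4)^{t-2}\|Y\|^2 .
\end{equation}
If $\eps$ is replaced by zero after $V_1$ has been computed, then \eqref{eq:linear} holds for $Q_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\eps=\min(1,\sqrt{q/m})$ we have $r\eps\sqrt{mq}\le\Delta$, so the anchor does not change the rate. Parts 1 and 2 allow $\rank(C^0)<r$. With weights as in Theorem 1 of \citet{he2016} and $q\to\infty$, they extend the three oracle properties of that theorem to every local minimum of $Q_\eps$, provided that the nonzero $d_i^2$ are at least $K\tau_*$. Part 3 with $\eps=1$ shows that, when $d_r^2$ is a large multiple of $\Delta+\sqrt{mq}$, problem \eqref{eq:original} itself is solved to accuracy $\eta$ by $O(\log(\|Y\|^2/\eta))$ convex fits and eigendecompositions.
\end{remark}

The last theorem identifies the required signal strength exactly. Let
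\[
\tau=\max(q/\eps,\sqrt{mq}).
\]

\begin{theorem}[The Exact Threshold]\label{thm:sharp}
Assume Conditions \ref{con:re}--\ref{con:noise} with fixed $\kappa_1$ and $\kappa_2$. Let all weights equal $\lambda$, and suppose that
\begin{equation}\label{eq:regime}
0<\eps\to0,\qquad s\log p\ll q\ll m,\qquad r\log p\ll\lambda^2,\qquad \Delta\ll\tau .
\end{equation}
\begin{enumerate}
\item If $\liminf d_r^2/\tau>1$, then all conclusions of part 3 of Theorem~\ref{thm:good} hold with probability tending to one.
\item Suppose $d_r^2/\tau\to\alpha\in(0,1)$, $r=1$, $X^TX=I_p$ and $\max_j\|C_j^0\|^2=O(\sqrt q)$. With probability tending to one, $Q_\eps$ has a non-global local minimum that selects no relevant predictor.
\end{enumerate}
\end{theorem}

\begin{remark}
The assumptions of part 2 hold, for example, when $s\asymp p^{0.6}$, $q\asymp p^{0.8}$, $\lambda=\log p$, $p^{-0.2}\le\eps\to0$, and the nonzero rows have equal norms. Both terms in $\tau$ occur in this range. The converse is proved only for this rank-one class, so it is a worst-case statement. Other coefficient matrices may need less signal.
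\end{remark}

\begin{remark}
The smallest possible value of $\tau$ is $\sqrt{mq}$. It is first reached at $\eps=\sqrt{q/m}$, the same choice that preserves the rate $\Delta$. This is the level at which the signal separates from the noise in the spectrum of $Y^TPY$ \citep[cf.][]{benaych2012}. In the closely related sparse principal component model with $s\gg\sqrt p$, there is evidence that polynomial-time methods cannot detect a signal below this spectral threshold \citep{ding2024}. We do not prove a computational lower bound here.
\end{remark}

\section{Preliminary Lemmas}\label{sec:lemmas}

We express $X$, $PY$ and $PE$ in an orthonormal basis of the column space of $X$. This changes $Q_\eps$ by a constant, so we may assume that $n=m$ and $P=I$. For a given $V$, let $B$ be any solution of \eqref{eq:gl}, with $A$ and $H$ as in \eqref{eq:H}. Write
\[
\Pi=VV^T,\qquad F=XB,\qquad R=YV-F,\qquad M=Y^T(H+\eps I)Y .
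\]
Primes mark the same objects for another matrix $V'$. We let $V^+$ be any matrix of $r$ leading orthonormal eigenvectors of $M$, and $\Pi^+$ the corresponding projection. The optimality conditions for \eqref{eq:gl} are
\begin{equation}\label{eq:kkt}
\|R^TX_j\|\le\lambda_j\ \text{ for all }j,\qquad R^TX_j=\omega_jB_j\ \text{ for }j\in A .
\end{equation}
They give $F=HYV$ and $\ip RF=\sum_j\lambda_j\|B_j\|$. Consequently
\begin{equation}\label{eq:profile}
\min_BQ_\eps(B,V)=(1+\eps)\|Y\|^2-J(V),\qquad J(V)=\|F\|^2+\eps\|YV\|^2 .
\end{equation}
Note that $0\preceq H\preceq P_A$, and that $FV^T$ is determined by $\Pi$, by strict convexity of the squared loss.

\begin{lemma}\label{lem:sandwich}
Let $T\supseteq A\cup A'$, $\wt Y=Y-RV^T$ and $\wt M=\wt Y^TP_T\wt Y+\eps Y^TY$. Then
\begin{equation}\label{eq:sandwich}
\ip{M}{\Pi'-\Pi}\le J(V')-J(V)\le\ip{\wt M}{\Pi'-\Pi},
\qquad (M-\wt M)V=VR^TF .
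\end{equation}
If $(B,V)$ is a local minimum of $Q_\eps$, then $B$ solves \eqref{eq:gl} and one may take $\Pi^+=\Pi$.
\end{lemma}

\begin{proof}
Let $B''$ be supported on $A$, with $B''_A=(X_A^TX_A+\Omega)^{-1}X_A^TYV'$. This matrix depends continuously on $V'$, and by \eqref{eq:kkt} it equals $B$ when $V'=V$. For $j\in A$ we have $2\lambda_j\|B''_j\|\le\omega_j\|B''_j\|^2+\lambda_j\|B_j\|$. Therefore
\[
Q_\eps(B'',V')\le(1+\eps)\|Y\|^2-\ip M{\Pi'}+\sum_j\lambda_j\|B_j\| ,
\]
with equality at $V'=V$. That is,
\begin{equation}\label{eq:major}
Q_\eps(B'',V')\le Q_\eps(B,V)-\ip M{\Pi'-\Pi},
\end{equation}
which gives the lower bound in \eqref{eq:sandwich}.

By \eqref{eq:kkt}, the $j$-th row of $X^TRV^TV'$ has norm at most $\lambda_j$. Hence
\[
\|F'\|^2=\ip{YV'}{F'}-\sum_j\lambda_j\|B'_j\|
\le\ip{YV'-RV^TV'}{F'}\le\|P_T\wt YV'\|\,\|F'\| .
\]
Thus $J(V')\le\ip{\wt M}{\Pi'}$. Since $P_T\wt YV=F$, we also have $J(V)=\ip{\wt M}{\Pi}$, and the upper bound follows. Moreover $(M-\wt M)V=Y^TF-\wt Y^TF=VR^TF$.

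At a local minimum, $B$ solves \eqref{eq:gl} by convexity. By \eqref{eq:major}, $V$ is a local maximum of $V'\mapsto\tr(V'^TMV')$, so its span is invariant under $M$. If this span were not a leading eigenspace, we could increase the trace by slightly rotating one of its eigenvectors toward an orthogonal eigenvector with a larger eigenvalue.
\end{proof}

Define $W=E^T(I-P_S)E-(m-s)I$. Condition~\ref{con:re} gives $\rank(X_S)=s$, and
\begin{equation}\label{eq:split}
Y^TY=Y^TP_SY+W+(m-s)I .
\end{equation}

\begin{lemma}\label{lem:noise}
Assume Conditions \ref{con:re}--\ref{con:weights}, and let $k=c_0\Delta/\lb^2$ for a suitable constant $c_0$. With probability at least $1-3e^{-q}$, the following hold for all allowed weights and all $V$, $V'$.
\begin{enumerate}
\item[(a)] For every $p\times q$ matrix $D$ of rank at most $r$,
\[
\ip E{XD}\le c\sqrt{r(q+s)}\,\|XD\|+\tfrac14\lb\sum_{j\notin S}\|D_j\| .
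\]
\item[(b)] $\|F-\Theta V\|^2+\lb\sum_{j\notin S}\|B_j\|\le c\Delta$.
\item[(c)] If $k<1$ or $k\le m/\log p$, then $|A\setminus S|\le k$.
\item[(d)] $\|P_TE\|_{\op}^2\le cq_*$ for $T=S\cup A\cup A'$, and $\|W\|_{\op}\le c(\sqrt{mq}+q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We concentrate around a median, as in \citet{bellec2018}. Let $\mathcal N$ be a $1/2$-net, of size at most $5^{rq}$, of the operator norm unit ball of $\mathbb R^{q\times r}$. Let
\[
\mathcal K=\{N\in\mathbb R^{m\times r}:\ X_S^TN=0,\ \|N^TX_j\|\le\lb/8\text{ for }j\notin S\}.
\]
Fix $U\in\mathcal N$. Each vector $U^TE^T(I-P_S)X_j$ is centered Gaussian with covariance at most $I_r$. For $K_0$ large, it follows that $(I-P_S)EU\in\mathcal K$ with probability at least $3/4$. Also $\|P_SEU\|^2\le4rs$ with probability at least $3/4$. So $\dist(EU,\mathcal K)$, a $1$-Lipschitz function of $E$, has a median at most $2\sqrt{rs}$. Gaussian concentration and a union bound give
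\[
\max_{U\in\mathcal N}\dist(EU,\mathcal K)\le c\sqrt{r(q+s)}
\]
with probability at least $1-e^{-q}$. Now write $D=D'U_0^T$ with $U_0^TU_0=I_r$. Then
\[
\ip E{XD}\le2\max_{U\in\mathcal N}\ip{EU}{XD'}
\le2\max_{U\in\mathcal N}\dist(EU,\mathcal K)\,\|XD\|+\tfrac14\lb\sum_{j\notin S}\|D_j\| .
\]

(b) Put $D=(B-C^0V)V^T$, $\delta_1=\sum_{j\in S}\|D_j\|$ and $\delta_2=\sum_{j\notin S}\|B_j\|$. Comparing $B$ with $C^0V$ in \eqref{eq:gl} and using (a), we obtain
\[
\|XD\|^2+\tfrac12\lb\delta_2\le c\sqrt{r(q+s)}\,\|XD\|+(2\la\delta_1-\lb\delta_2).
\]
If $\delta_2>2\delta_1$, the last bracket is negative. Otherwise Condition~\ref{con:re} bounds it by $2\la\sqrt{s/\kappa_1}\,\|XD\|$. In both cases the right side is at most $c\sqrt\Delta\,\|XD\|$, which gives (b).

(c) Take $A_1\subseteq A\setminus S$ with $|A_1|\le1+m/\log p$. Let $D_j=VB_j/\|B_j\|$ for $j\in A_1$, and $D_j=0$ otherwise. By \eqref{eq:kkt}, (a), (b) and Condition~\ref{con:upper},
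\[
\lb|A_1|\le\ip{RV^T}{XD}=\ip E{XD}+\ip{(\Theta V-F)V^T}{XD}
\le c\sqrt{\Delta|A_1|}+\tfrac14\lb|A_1| .
\]
Hence $|A_1|\le k$ for a suitable $c_0$. Under the hypothesis of (c), this excludes subsets of size $\lfloor k\rfloor+1$.

(d) An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. If $a\ge b$, its smallest singular value is below $\sqrt a-\sqrt b-u$ with at most the same probability \citep{davidson2001}. This gives the bound on $W$ with probability at least $1-e^{-q}$. If $k>m/\log p$, then $m\le cq_*$, and so $\|E\|_{\op}^2\le cq_*$ with probability at least $1-e^{-q}$. Otherwise $|T\setminus S|\le2k$ by (c). There are at most $p^{2k}$ such sets $T\supseteq S$, so all of them satisfy
\begin{equation}\label{eq:PT}
\|P_TE\|_{\op}\le\sqrt q+\sqrt{s+2k}+u
\end{equation}
with probability at least $1-p^{2k}e^{-u^2/2}$. Take $u^2=2q+4k\log p$.
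\end{proof}

The next two lemmas are deterministic on the event of Lemma~\ref{lem:noise}. We will use the bound
\begin{equation}\label{eq:IH}
\|(I-H)\Theta V\|_{\op}=\|\Theta V-F+HEV\|_{\op}\le c\sqrt\Delta ,
\end{equation}
which follows from parts (b) and (d) of that lemma.

\begin{lemma}\label{lem:step}
For any $V$, the matrix $Z=\Theta(I-\Pi^+)$ satisfies
\begin{equation}\label{eq:step}
\|HZ\|_{\op}^2+\eps\|Z\|_{\op}^2\le c(q_*+\eps\sqrt{mq}),\qquad
\|HZ\|^2\le c(\Delta+r\eps\sqrt{mq}).
\end{equation}
There are constants $K_1$ and $c_1$ such that $\sigma_r^2(\Theta V)\ge K_1\Delta$ implies
\begin{equation}\label{eq:good}
\|Z\|_{\op}^2\le c_1\Delta_\eps,\qquad \|Z\|^2\le c_1(\Delta+r\eps\sqrt{mq}).
\end{equation}
\end{lemma}

\begin{proof}
Let $G=(H+\eps P_S)^{1/2}$. By \eqref{eq:split}, $M$ differs from $Y^TG^2Y+\eps W$ by a multiple of the identity. Since $\Theta$ has rank at most $r$, the $(r+1)$-th eigenvalue of the latter matrix is at most $\|GE\|_{\op}^2+\eps\|W\|_{\op}$. Every unit vector $v$ orthogonal to $V^+$ therefore satisfies
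\[
\|GYv\|^2\le\|GE\|_{\op}^2+2\eps\|W\|_{\op}.
\]
As $G^2\preceq2P_{S\cup A}$, Lemma~\ref{lem:noise}(d) gives $\|GZ\|_{\op}^2\le c(q_*+\eps\sqrt{mq})$. The first bound in \eqref{eq:step} follows, because $H^2\preceq H$ and $P_SZ=Z$.

For the second bound, let $\Pi'$ be any projection of rank $r$. Maximizing over matrices $D=D\Pi'$ supported on $A$, and using Lemma~\ref{lem:noise}(a,b), we get
\begin{align*}
\|H^{1/2}E\Pi'\|^2
&=\max_D\Big\{2\ip E{XD}-\|XD\|^2-\sum_{j\in A}\omega_j\|D_j\|^2\Big\}\\
&\le cr(q+s)+\sum_{j\in A\setminus S}\frac{\lb^2}{16\,\omega_j}\le c\Delta .
\end{align*}
Lemma~\ref{lem:noise}(a), applied to $D$ supported on $S$, also gives $\|P_SE\Pi'\|^2\le c\Delta$. Hence $\|GE\Pi'\|^2\le c\Delta$ for all such $\Pi'$. Let $\Pi^0$ be a projection of rank $r$ with $\Theta\Pi^0=\Theta$. Expanding $\ip M{\Pi^+-\Pi^0}\ge0$ yields
\[
\|GZ\|^2\le-2\ip{GE}{GZ}+\|GE\Pi^+\|^2+2r\eps\|W\|_{\op}.
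\]
Since $\rank(Z)\le r$, the first term on the right is at most $c\sqrt\Delta\,\|GZ\|$. Solving for $\|GZ\|$ proves the second bound.

Finally, suppose $\sigma_r^2(\Theta V)\ge K_1\Delta$. Then $\Theta V$ and $\Theta$ have the same column space. For $K_1$ large, \eqref{eq:IH} gives $\|(I-H)x\|\le\|x\|/2$, and hence $\|x\|\le2\|Hx\|$, on that space. So \eqref{eq:step} implies \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:contract}
There is a constant $K_2\ge K_1+c_1$ with the following property. If $d_r^2\ge K_2\Delta_\eps$ and $\|\Theta(I-\Pi)\|_{\op}^2\le c_1\Delta_\eps$, then
\begin{equation}\label{eq:contract}
\max J-J(V^+)\le\tfrac34\{\max J-J(V)\}.
\end{equation}
If in addition $\Pi^+=\Pi$, then $J(V')<J(V)$ whenever $\Pi'\ne\Pi$.
\end{lemma}

\begin{proof}
Fix $V'$, and define $\wt M$ with $T=S\cup A\cup A'$. Subtract $\eps(m-s)I$ from both $M$ and $\wt M$, which does not affect \eqref{eq:sandwich}. Write all $q\times q$ matrices in blocks with respect to an orthonormal basis $(V,V_\perp)$. By Lemma~\ref{lem:sandwich},
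\[
M_{21}=\wt M_{21},\qquad M_{11}=\wt M_{11}+R^TF .
\]
We have $\wt YV_\perp=\Theta V_\perp+EV_\perp$ and $P_TR=\Theta V-F+P_TEV$. So \eqref{eq:split} and Lemma~\ref{lem:noise} show that a number $\delta=c\Delta_\eps$ bounds each of
\[
\|M_{22}\|_{\op},\qquad\|\wt M_{22}\|_{\op},\qquad\eps\|W\|_{\op},\qquad\|P_TR\|_{\op}^2 .
\]
Moreover,
\begin{equation}\label{eq:weyl}
\sigma_r^2(\Theta V)\ge d_r^2-\|\Theta(I-\Pi)\|_{\op}^2 .
\end{equation}
With Lemma~\ref{lem:noise}(b), this gives $F^TF\succeq8\delta I$ for $K_2$ large. Put $L=\wt M_{11}-\delta I$. Then $L\succeq F^TF-2\delta I\succeq\frac34F^TF\succ0$. The symmetric matrix $R^TF=(P_TR)^TF$ is at most $\frac14F^TF+\delta I$, so
\[
M_{11}+\delta I\preceq L+\tfrac14F^TF+3\delta I\preceq2L .
\]
Every projection $\Pi''$ of rank $r$ satisfies $\tr\Pi''_{22}=\tr(I-\Pi''_{11})$. It follows from this and \eqref{eq:sandwich} that
\begin{align}
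J(V')-J(V)&\le2\ip{M_{21}}{\Pi'_{21}}-\ip L{I-\Pi'_{11}},\label{eq:up}\\
\ip M{\Pi''-\Pi}&\ge2\ip{M_{21}}{\Pi''_{21}}-2\ip L{I-\Pi''_{11}}.\label{eq:low}
\end{align}
If $\Pi^+=\Pi$, then $M_{21}=0$, and \eqref{eq:up} proves the last assertion.

For \eqref{eq:contract}, put $N=\Pi'_{21}$. The matrix $N^TN=\Pi'_{11}(I-\Pi'_{11})$ is at most $I/4$ and at most $I-\Pi'_{11}$. Let $\Lambda\succeq I/2$ be the symmetric solution of $\Lambda(I-\Lambda)=N^TN/16$. The matrix $V\Lambda^{1/2}+\frac14V_\perp N\Lambda^{-1/2}$ has orthonormal columns, and its projection $\Pi''$ satisfies
\[
\Pi''_{21}=\tfrac14\Pi'_{21},\qquad I-\Pi''_{11}=I-\Lambda\preceq\tfrac18(I-\Pi'_{11}).
\]
By \eqref{eq:sandwich}, the definition of $\Pi^+$, \eqref{eq:low} and \eqref{eq:up},
\[
J(V^+)-J(V)\ge\ip M{\Pi^+-\Pi}\ge\ip M{\Pi''-\Pi}\ge\tfrac14\{J(V')-J(V)\}.
\]
Taking $V'$ to maximize $J$ completes the proof.
\end{proof}

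The last lemma is needed only for the exact threshold.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be an $N\times q$ standard Gaussian matrix.
\begin{enumerate}
\item[(a)] Let $\mathcal L\subseteq\mathbb R^q$ be a fixed subspace of dimension $l$, and let $u>0$. With probability at least $1-e^{-u^2/2}$, every unit vector $x$ satisfies
\[
\|\Gamma x\|\le\sqrt N+\sqrt q\,\dist(x,\mathcal L)+\sqrt l+1+u .
\]
\item[(b)] Let $N\ge q$, and fix a unit vector $x_1$ and $t\in[0,1]$. There is a random unit vector $v$ with $\ip v{x_1}^2\ge t$ and
$\mathbb E\big(\sqrt N+\sqrt{q(1-t)}-\|\Gamma v\|\big)_+\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g$ and $h$ be independent standard Gaussian vectors. Over pairs $(w,x)$ of unit vectors, the increments of $w^T\Gamma x$ have variance at most those of $g^Tw+h^Tx$. Subtract $\sqrt q\,\dist(x,\mathcal L)$ from both processes. The Sudakov--Fernique inequality for processes with equal means \citep[Theorem 2.2.3]{adler2007} gives
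\[
\mathbb E\max_x\{\|\Gamma x\|-\sqrt q\,\dist(x,\mathcal L)\}
\le\sqrt N+\sqrt l+\mathbb E(\|h\|-\sqrt q)_+\le\sqrt N+\sqrt l+1 .
\]
The maximum is a $1$-Lipschitz function of $\Gamma$, so Gaussian concentration applies.

(b) Replacing $t$ by $\max(t,q^{-1/2})$ changes $\sqrt{q(1-t)}$ by at most one. It therefore suffices to obtain the bound $5$ when $t\ge q^{-1/2}$. Householder bidiagonalization started at $x_1$ gives $\Gamma=U\mathcal BO^T$, where $U$ and $O$ have orthonormal columns and $x_1$ is the first column of $O$. The $q\times q$ matrix $\mathcal B$ is upper bidiagonal, with $\mathcal B_{ii}\sim\chi_{N-i+1}$ and $\mathcal B_{i,i+1}\sim\chi_{q-i}$ \citep{dumitriu2002}. Set $\mathcal B_{q,q+1}=0$.

Let $\zeta=\sqrt{1-t}$, let $w$ be the unit vector with $w_i\propto\zeta^{i-1}$, and put $v=Ow$. Then $w_1^2\ge t$ and $\sum_iiw_i^2\le1/t\le\sqrt q$. Also
\[
\|\Gamma v\|\ge w^T\mathcal Bw=\sum_iw_i^2(\mathcal B_{ii}+\zeta\mathcal B_{i,i+1}).
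\]
Since $\mathbb E|\chi_{a-i}-\sqrt a|\le\sqrt2+i/\sqrt a$, the expected positive part is at most $2(\sqrt2+1)<5$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
We work on the event of Lemma~\ref{lem:noise}. Let $(B,V)$ be a local minimum with $\sigma_r^2(F)\ge K\Delta_\eps$. For $K$ large, Lemma~\ref{lem:noise}(b) gives $d_r^2\ge\sigma_r^2(\Theta V)\ge K_2\Delta_\eps$. By Lemma~\ref{lem:sandwich} we may take $\Pi^+=\Pi$, so \eqref{eq:good} holds with $Z=\Theta(I-\Pi)$. Lemma~\ref{lem:contract} now shows that $\Pi$ is the only projection at which $J$ is maximal. By \eqref{eq:profile}, the local minimum is global and the optimal fit is unique. Finally,
\begin{equation}\label{eq:pyth}
\|XBV^T-\Theta\|^2=\|F-\Theta V\|^2+\|Z\|^2 ,
\end{equation}
so \eqref{eq:rate} follows from Lemma~\ref{lem:noise}(b) and \eqref{eq:good}.

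For part 2, take $K\ge K_2$, so that $d_r^2\ge K_2\Delta_\eps$. By \eqref{eq:good}, $V_1$ satisfies the hypothesis of Lemma~\ref{lem:contract}. By \eqref{eq:weyl} and $K_2\ge K_1+c_1$, it also satisfies $\sigma_r^2(\Theta V_1)\ge K_1\Delta$. By induction, both properties hold for all $V_t$ with $t\ge1$. The claim follows from \eqref{eq:contract}, since $Q_\eps\ge0$ and $Q_\eps(B_1,V_1)\le Q_\eps(0,V_1)\le2\|Y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bad}]
We may take $X=I_p$. Write $y_j=C_j^0+E_j$ for the rows of $Y$. Suppose that a set $A$ of size $r$ indexes linearly independent rows, and let $\Pi_A$ be the projection onto their span. Suppose also that
\begin{equation}\label{eq:trap}
\|y_j\|>\lambda_j\ \text{ for }j\in A,\qquad \|\Pi_Ay_j\|<\lambda_j\ \text{ for }j\notin A .
\end{equation}
Define $\wh C_j=(1-\lambda_j/\|y_j\|)y_j$ for $j\in A$, and $\wh C_j=0$ otherwise. We claim that $\wh C$ is a strict local minimum of \eqref{eq:original}.

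Let $C$ have rank at most $r$ and be close to $\wh C$. Its rows in $A$ are still independent, so they span its row space, and the projection onto that space is close to $\Pi_A$. For $j\notin A$, \eqref{eq:trap} then gives $\ip{y_j}{C_j}\le\lambda_j\|C_j\|$, so that
\[
\|y_j-C_j\|^2+2\lambda_j\|C_j\|\ge\|y_j\|^2+\|C_j\|^2 .
\]
For $j\in A$, the vector $\wh C_j$ is the unique unconstrained minimizer of the left side. Summing over $j$ proves the claim.

For part 1, fix a set $A$ of $r$ irrelevant predictors. Then $\Pi_A$ is a uniformly distributed projection of rank $r$, independent of the other rows. For $K_0$ large, each of the inequalities
\[
\|y_i\|^2>q/4,\qquad\|\Pi_AE_j\|^2\le c(r+\log p),\qquad
\|\Pi_AC_j^0\|^2\le c(r+\log p)\|C_j^0\|^2/q,
\]
with $i\in A$ and $j\notin A$, fails with probability at most $p^{-4}$. Here $c$ is an absolute constant. Increasing $K_0$ if necessary, we see that \eqref{eq:trap} fails with probability at most $2p^{-3}\le p^{-2}$. By Markov's inequality, the fraction of sets $A$ for which it fails exceeds $1/p$ with probability at most $1/p$.

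For part 2, let the unit vector $v^0$ span the row space of $C^0$, and put $v_i=y_i/\|y_i\|$ for $i\notin S$. With probability tending to one, $\|y_i\|>\lambda$ and $|\ip{E_j}{v_i}|\le\lambda/2$ for all $i\notin S$ and $j\ne i$. There are at least $p/2$ vectors $v_i$, and they are independent and uniform on the sphere. Hence $\min_i|\ip{v_i}{v^0}|=O_p(1/(p\sqrt q))$. For the minimizing index $i$, we get $\max_j|\ip{C_j^0}{v_i}|=o_p(\lambda)$. So $A=\{i\}$ satisfies \eqref{eq:trap} with probability tending to one.

For part 3, let $p=4$, $s=3$, $r=2$ and $q=\lfloor n^{2/3}\rfloor$. Let the rows of $C^0$ be $\sqrt n\,e_1$, $\sqrt n\,e_1$, $\sqrt n\,e_2$ and $0$, where $e_1$ and $e_2$ are coordinate vectors. In the notation and scaling of \citet{he2016}, take $\lambda^{\mathrm{Lasso}}=n^{-1/8}$, $\beta=1$ and $\lambda^{\mathrm{Adap}}=\sqrt{q/n}$. Their conditions hold, with exponent $1/8$ in their Condition (5). By their Lemma 1, the pilot estimator is consistent. In our scaling, the adaptive weights therefore satisfy $\lambda_j=(\frac12+o_p(1))\sqrt q$ for $j\le3$, and $\lambda_4\ge\sqrt q$ with probability tending to one.

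Take $A=\{1,2\}$. The distribution of $\Pi_A$ is invariant under orthogonal maps that fix $e_1$, so $\mathbb E\|\Pi_Ae_2\|^2\le2/(q-1)$. Thus $\|\Pi_Ay_3\|=O_p(\sqrt{n/q})=o_p(\sqrt q)$ and $\|\Pi_Ay_4\|=O_p(1)$. The norms of $y_1$ and $y_2$ are $(1+o_p(1))\sqrt n$. So \eqref{eq:trap} holds with probability tending to one. The resulting local minimum has $\wh C_3=0$, and its squared error is at least $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:good}]
Let $(B,V)$ be a local minimum, and take $\Pi^+=\Pi$. By \eqref{eq:step}, $\|Z\|_{\op}^2\le c\tau_*$. Together with \eqref{eq:IH}, this gives $\|(I-H)\Theta\|_{\op}^2\le c\tau_*$. Let $U$ collect the left singular vectors of $\Theta$ with $d_i^2\ge K\tau_*$. For $K$ large we then have $\|(I-H)U\|_{\op}\le1/2$. Consequently
\[
\|Z\|\le\|U^TZ\|+\|(I-UU^T)\Theta\|
\le\|HZ\|+\tfrac12\|Z\|+\Big(\sum_{i:\ d_i^2<K\tau_*}d_i^2\Big)^{1/2}.
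\]
Part 1 follows from \eqref{eq:step}, \eqref{eq:pyth} and Lemma~\ref{lem:noise}(b).

In part 2 we have $k<1$, so $A\subseteq S$ by Lemma~\ref{lem:noise}(c). Condition~\ref{con:re} then applies to $\wh C-C^0$.

For part 3, \eqref{eq:step} and \eqref{eq:weyl} show that, for every $V$,
\begin{equation}\label{eq:visible}
\sigma_r^2(\Theta V^+)\ge d_r^2-c\tau_*\ge(K-c)\Delta_\eps .
\end{equation}
At a local minimum $\Pi^+=\Pi$. By Lemma~\ref{lem:noise}(b), part 1 of Theorem~\ref{thm:dichotomy} therefore applies when the present $K$ is large enough. For the iteration, \eqref{eq:visible} holds for $V^+=V_1$, whatever $V_0$ is. Apply part 2 of Theorem~\ref{thm:dichotomy} with starting value $V_1$, either to $Q_\eps$ or to $Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:regime}, Condition~\ref{con:weights} holds eventually, and
\[
q\to\infty,\qquad k\log p\ll q\ll\sqrt{mq}\le\tau,\qquad\Delta_\eps\ll\tau .
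\]
All inequalities below hold with probability tending to one.

\emph{Part 1.} It suffices to show that $\sigma_r^2(\Theta V^+)/\tau$ is bounded away from zero, uniformly in $V$. This replaces \eqref{eq:visible} in the preceding proof. Let $\psi(\theta)=\theta+mq/\theta$, and fix $\gamma>0$ such that $d_r^2\ge(1+3\gamma)\tau$ eventually.

We first bound $M$ on the null space of $\Theta$. Let $T=S\cup A$, and let $\mathcal L$ be the row space of $P_TE$. For a fixed set $T$, this space is independent of $(I-P_T)E$. Choose $u$ with $1+k\log p\ll u^2\ll q$, and apply \eqref{eq:PT} and Lemma~\ref{lem:gauss}(a) with a union bound over $T$. Then, for all $V$ and all unit vectors $x$ with $\Theta x=0$, writing $y=\dist(x,\mathcal L)$,
\begin{align}
x^TMx/\eps&\le\|(I-P_T)Ex\|^2+(1+1/\eps)\|P_TEx\|^2\nonumber\\
&\le m+2y\sqrt{mq}+(1-y^2)\tau+o(\tau)\nonumber\\
&\le m+\psi(\tau)+o(\tau).\label{eq:null}
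\end{align}

Next we bound the $r$-th eigenvalue of $M$ from below, using the resolvent argument for spiked matrices \citep{benaych2012}. The singular value bounds used in Lemma~\ref{lem:noise} give $\|W\|_{\op}\le(2+o(1))\sqrt{mq}$. Since $q\to\infty$ and $q/m\to0$, the empirical spectral distribution of $W/\sqrt{mq}$ converges in probability to the semicircle law on $[-2,2]$ \citep{bai1988}. For $a>1$, the integral of $x\mapsto(a+1/a-x)^{-1}$ under this law is $1/a$. Put $\theta=(1+\gamma)\tau$ and $\mathcal R=(\psi(\theta)I-W)^{-1}$. Then
\[
\mathcal R\succ0,\qquad\|\mathcal R\|_{\op}=O(1/\theta),\qquad q^{-1}\tr\mathcal R=(1+o_p(1))/\theta .
\]
Along subsequences with $\theta/\sqrt{mq}\to\infty$, the last relation follows from the norm bound on $W$ alone.

Let $U$ contain the $r$ leading right singular vectors of $P_SY$. Since $\|P_SE\|_{\op}^2=O(q)$, we have $Y^TP_SY\succeq(1+2\gamma)\tau\,UU^T$. The matrix $W$ is orthogonally invariant in distribution and independent of $U$. Concentration on the sphere, applied over a net of unit vectors in $\mathbb R^r$, gives
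\[
\|U^T\mathcal RU-q^{-1}(\tr\mathcal R)I_r\|_{\op}=O_p(\sqrt{r/q}\,/\theta)=o_p(1/\theta).
\]
Every vector $x=\mathcal RUw$ with $w\ne0$ therefore satisfies
\[
x^T\{Y^TP_SY+W-\psi(\theta)I\}x\ge(1+2\gamma)\tau\|U^T\mathcal RUw\|^2-w^TU^T\mathcal RUw>0 .
\]
By \eqref{eq:split} and $M/\eps\succeq Y^TY$, the $r$-th eigenvalue of $M/\eps$ is at least $m-s+\psi(\theta)$.

Now $\mathcal M=M/\eps-(m-s-3\tau)I$ is positive semidefinite, and its $r$ leading eigenvalues are at least $3\tau+\psi(\theta)$. For a unit vector $x$ with $\Theta x=0$, \eqref{eq:null} gives
\[
\{3\tau+\psi(\theta)\}\|\Pi^+x\|^2\le x^T\mathcal Mx\le3\tau+\psi(\tau)+o(\tau).
\]
Here $\psi(\tau)\le2\tau$ and $\psi(\theta)-\psi(\tau)\ge\gamma^2\tau/(1+\gamma)$. So $\|\Pi^+x\|^2\le1-c_\gamma$ for some $c_\gamma>0$ depending only on $\gamma$. The span of $V^+$ and the row space of $\Theta$ both have dimension $r$. Their squared principal cosines are thus at least $c_\gamma$, and $\sigma_r^2(\Theta V^+)\ge c_\gamma d_r^2$. This proves part 1.

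\emph{Part 2.} Take $X=I_p$, so that $m=p$. Write $C^0=d_1u(v^0)^T$ with unit vectors $u$ and $v^0$, and assume that predictor $p$ is irrelevant. With $y_j$ denoting the rows of $Y$, we have
\[
J(v)=\sum_{j=1}^p(|y_j^Tv|-\lambda)_+^2+\eps\|Yv\|^2 .
\]
Let $\wh v$ be a global maximizer, over the unit sphere, of
\[
J_0(v)=(|y_p^Tv|-\lambda)_+^2+\eps\|Yv\|^2 .
\]
We will show that
\begin{equation}\label{eq:inactive}
\max_{j<p}|y_j^T\wh v|=o_p(\lambda).
\end{equation}
Then $J=J_0$ near $\wh v$. By \eqref{eq:profile}, $\wh v$ gives a local minimum of $Q_\eps$ in which only predictor $p$ can be selected.

Put $a=Y^Tu$, $b=y_p$ and $\Gamma=(I-uu^T-e_pe_p^T)Y$. These are independent, and $\Gamma$ is standard Gaussian with columns in a space of dimension $p-2$. Moreover,
\[
\|a\|^2=(\alpha+o_p(1))\tau,\qquad\|b\|^2=(1+o_p(1))q .
\]
Let $x_1=b/\|b\|$, and let $x_0$ be the normalized component of $a$ orthogonal to $x_1$. For a unit vector $v$, write $t_i=\ip v{x_i}^2$. Since $\ip a{x_1}=O_p(\sqrt{\tau/q})$, we have, uniformly in $v$,
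\begin{equation}\label{eq:av}
\ip av^2\le\|a\|^2t_0+O_p(\tau/\sqrt q).
\end{equation}
Define
\[
\varphi(t)=\big(\sqrt p+\sqrt{q(1-t)}\big)^2,\qquad
f(t)=\|b\|^2t+(\|b\|\sqrt t-\lambda)_+^2/\eps ,
\]
so that $J_0(v)/\eps=\|\Gamma v\|^2+\ip av^2+f(t_1)$.

Condition on $a$ and $b$, and note that $\sqrt p\le\tau/\sqrt q$. Lemma~\ref{lem:gauss}(a), with $\mathcal L$ the span of $x_0$ and $x_1$, gives uniformly in $v$
\[
J_0(v)/\eps\le\varphi(t_0+t_1)+\|a\|^2t_0+f(t_1)+O_p(\tau/\sqrt q).
\]
Since $f$ is nondecreasing, Lemma~\ref{lem:gauss}(b) at a maximizer of $\varphi+f$ on $[0,1]$ gives
\[
J_0(\wh v)/\eps\ge\max(\varphi+f)-O_p(\tau/\sqrt q).
\]
We have $\varphi'\le-\sqrt{pq}$. Also $f$ is convex with $f(0)=0$, so $f(t_0+t_1)\ge f(t_0)+f(t_1)$. Evaluating $\varphi+f$ at $t_1$ and at $t_0+t_1$ therefore shows that
\[
\max(\varphi+f)\ge\varphi(t_0+t_1)+f(t_1)+\max\{\sqrt{pq}\,t_0,\ f(t_0)\}.
\]
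Combining the last three displays at $v=\wh v$, we obtain
\begin{equation}\label{eq:t0}
\max\{\sqrt{pq}\,t_0,\ f(t_0)\}\le\|a\|^2t_0+O_p(\tau/\sqrt q).
\end{equation}
Let $\delta=(1-\alpha)/2$. For $x\ge0$ we have $(x-\lambda)_+^2\ge(1-\delta)x^2-\lambda^2/\delta$. As $1/\eps\le\tau/q$, the left side of \eqref{eq:t0} is at least
\[
(1-\delta-o_p(1))\tau t_0-\lambda^2\tau/(\delta q).
\]
Since $1-\delta>\alpha$, it follows that $t_0=O_p(q^{-1/2}+\lambda^2/q)$.

For $j<p$ we have $y_j^T\wh v=u_j\ip a{\wh v}+(\Gamma\wh v)_j$. By \eqref{eq:av} and $\max_jd_1^2u_j^2=O(\sqrt q)$,
\[
\max_ju_j^2\ip a{\wh v}^2=O_p(1+\lambda^2/\sqrt q)=o_p(\lambda^2).
\]
We may choose $\wh v$ as a measurable function of $(a,b,\Gamma^T\Gamma)$. Given these, $\Gamma\wh v$ is uniform on a sphere of radius $O_p(\sqrt p)$ in a subspace of dimension $p-2$. Hence $\max_j|(\Gamma\wh v)_j|=O_p(\sqrt{\log p})=o_p(\lambda)$. This proves \eqref{eq:inactive}.

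It remains to check that this local minimum is not global. Since $q\le\eps\tau$,
\[
J(\wh v)\le\|b\|^2+\eps(\|\Gamma\|_{\op}^2+\|a\|^2+\|b\|^2)\le\eps p+O_p(\eps\tau).
\]
On the other hand, Lemma~\ref{lem:noise}(b) gives
\[
J(v^0)\ge(d_1-c\sqrt\Delta)^2+\eps\|\Gamma v^0\|^2=\eps p+(\alpha+o_p(1))\tau .
\]
As $\eps\to0$, we conclude that $J(v^0)>J(\wh v)$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{adler2007}
Adler, R. J. and Taylor, J. E. (2007), \emph{Random Fields and Geometry}, New York: Springer.

\bibitem[Bach et~al.(2012)]{bach2012}
Bach, F., Jenatton, R., Mairal, J., and Obozinski, G. (2012), ``Optimization with sparsity-inducing penalties,'' \emph{Foundations and Trends in Machine Learning}, 4, 1--106.

\bibitem[Bai and Yin(1988)]{bai1988}
Bai, Z. D. and Yin, Y. Q. (1988), ``Convergence to the semicircle law,'' \emph{The Annals of Probability}, 16, 863--875.

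\bibitem[Baldi and Hornik(1989)]{baldi1989}
Baldi, P. and Hornik, K. (1989), ``Neural networks and principal component analysis: Learning from examples without local minima,'' \emph{Neural Networks}, 2, 53--58.

\bibitem[Bellec et~al.(2018)]{bellec2018}
Bellec, P. C., Lecu\'e, G., and Tsybakov, A. B. (2018), ``Slope meets Lasso: Improved oracle bounds and optimality,'' \emph{The Annals of Statistics}, 46, 3603--3642.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{benaych2012}
Benaych-Georges, F. and Nadakuditi, R. R. (2012), ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{Journal of Multivariate Analysis}, 111, 120--135.

\bibitem[Bunea et~al.(2012)]{bunea2012}
Bunea, F., She, Y., and Wegkamp, M. H. (2012), ``Joint variable and rank selection for parsimonious estimation of high-dimensional matrices,'' \emph{The Annals of Statistics}, 40, 2359--2388.

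\bibitem[Chen and Huang(2012)]{chen2012}
Chen, L. and Huang, J. Z. (2012), ``Sparse reduced-rank regression for simultaneous dimension reduction and variable selection,'' \emph{Journal of the American Statistical Association}, 107, 1533--1545.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
Davidson, K. R. and Szarek, S. J. (2001), ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, Amsterdam: North-Holland, 317--366.

\bibitem[Ding et~al.(2024)]{ding2024}
Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024), ``Subexponential-time algorithms for sparse PCA,'' \emph{Foundations of Computational Mathematics}, 24, 865--914.

\bibitem[Dubois et~al.(2019)]{dubois2019}
Dubois, B., Delmas, J.-F., and Obozinski, G. (2019), ``Fast algorithms for sparse reduced-rank regression,'' in \emph{Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics}.

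\bibitem[Dumitriu and Edelman(2002)]{dumitriu2002}
Dumitriu, I. and Edelman, A. (2002), ``Matrix models for beta ensembles,'' \emph{Journal of Mathematical Physics}, 43, 5830--5847.

\bibitem[He and Huang(2016)]{he2016}
He, K. and Huang, J. Z. (2016), ``Asymptotic properties of adaptive group Lasso for sparse reduced rank regression,'' arXiv preprint, September 2016.

\bibitem[Izenman(1975)]{izenman1975}
Izenman, A. J. (1975), ``Reduced-rank regression for the multivariate linear model,'' \emph{Journal of Multivariate Analysis}, 5, 248--264.

\bibitem[Journ\'ee et~al.(2010)]{journee2010}
Journ\'ee, M., Nesterov, Y., Richt\'arik, P., and Sepulchre, R. (2010), ``Generalized power method for sparse principal component analysis,'' \emph{Journal of Machine Learning Research}, 11, 517--553.

\bibitem[Loh and Wainwright(2015)]{loh2015}
Loh, P.-L. and Wainwright, M. J. (2015), ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{Journal of Machine Learning Research}, 16, 559--616.

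\bibitem[Ma et~al.(2020)]{ma2020}
Ma, Z., Ma, Z., and Sun, T. (2020), ``Adaptive estimation in two-way sparse reduced-rank regression,'' \emph{Statistica Sinica}, 30, 2179--2201; arXiv:1403.1922.

\bibitem[McRae and Zhang(2026)]{mcrae2026}
McRae, A. D. and Zhang, R. Y. (2026), ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381.

\bibitem[She(2017)]{she2017}
She, Y. (2017), ``Selective factor extraction in high dimensions,'' \emph{Biometrika}, 104, 97--110.

\bibitem[Uschmajew and Vandereycken(2020)]{uschmajew2020}
Uschmajew, A. and Vandereycken, B. (2020), ``On critical points of quadratic low-rank matrix optimization problems,'' \emph{IMA Journal of Numerical Analysis}, 40, 2626--2651.

\bibitem[Wen et~al.(2022)]{wen2022}
Wen, C., Dong, R., Wang, X., Li, W., and Zhang, H. (2022), ``Simultaneous best subset selection and dimension reduction via primal-dual iterations,'' arXiv:2211.15889.

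\bibitem[Yu et~al.(2020)]{yu2020}
Yu, M., Gupta, V., and Kolar, M. (2020), ``Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach,'' \emph{Electronic Journal of Statistics}, 14, 413--457.

\end{thebibliography}

\end{document}
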